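# On the Global Convergence of Gauss-Newton Algorithms with Control Costs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surjective Jacobians make Gauss-Newton algorithms converge to global minimizers of nonlinear control problems, as long as the controls cost nothing. We determine what remains of this guarantee when the controls, or the weights of a network, carry a quadratic cost. The answer depends on an explicit radius. If the optimal controls lie strictly inside it, a Gauss-Newton algorithm finds them from any initialization, at an optimal linear rate that does not depend on the horizon. At any larger radius, the problem is NP-hard and requires exponentially many queries. We also determine exactly how well the problem can be approximated in the hard regime.

**Keywords:** Generalized Gauss-Newton, Control Costs, Global Optimality, Hardness of Approximation

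## 1. Introduction

We study penalized compositional problems

$$\min_{w}\ \Big\{f(w):=h(g(w))+\tfrac{\lambda}{2}\|w\|^2\Big\},\tag{1}$$

where $h$ is $\mu$-strongly convex, and the transposed Jacobian $\nabla g$ is $L$-Lipschitz continuous with $\sigma_{\min}(\nabla g(w))\ge\sigma>0$ for all $w$. Here $\sigma_{\min}(G)=\min_{\|p\|=1}\|Gp\|$, and unmarked norms are Euclidean or spectral.

For $\lambda=0$, Roulet, Fazel, Srinivasa and Harchaoui [21] proved, under further smoothness assumptions, that the Regularized Generalized Gauss-Newton (RGGN) algorithm converges to a global minimizer. An initial gap $\delta_0$ costs $O(\theta_g\sqrt{\delta_0})$ iterations, with $\theta_g=L/(\sigma^2\sqrt\mu)$, before the convergence becomes linear and then quadratic.

Most applications have $\lambda>0$: the penalty is the control effort in nonlinear control and the weight decay in deep learning. It cannot be absorbed into $h$, because the Jacobian of $w\mapsto(g(w);w)$ is never surjective. The companion paper on nonlinear control [22] explicitly sets such costs aside. We ask when global optimization is still possible with them.

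To obtain bounds that do not deteriorate with the horizon $\tau$, we work with

$$\min_{u}\ \Big\{f(u):=\sum_{t=1}^{\tau}h_t(x_t)+\frac\lambda2\sum_{t=0}^{\tau-1}\|u_t\|^2\Big\},\qquad x_{t+1}=A_tx_t+B_t\phi_t(x_t,u_t),\tag{2}$$

where $x_0$ is fixed and the matrices $B_t$ are injective. General dynamics correspond to $A_t=0$, $B_t=\mathrm I$, and problem (1) is then the case $\tau=1$. Other choices cover, for instance, a pendulum (Appendix A).

Throughout, the costs $h_t$ are differentiable and $\mu$-strongly convex. The maps $\phi_t$ are continuously differentiable and satisfy, at all points,

$$\sigma\le\sigma_{\min}(\nabla_u\phi_t)\le\|\nabla_u\phi_t\|\le\ell,\tag{3}$$

$$\|\phi_t(x+y,u+v)-\phi_t(x,u)-\nabla\phi_t(x,u)^\top(y;v)\|\le\tfrac{L_x}{2}\|y\|^2+\tfrac{L_u}{2}\|v\|^2.\tag{4}$$

The constants satisfy $\lambda,\mu,L_u>0$, $L_x\ge0$ and $0<\sigma<\ell\le\infty$. We define the *critical radius* and the condition number

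$$r=\sigma\min\Big\{\frac1{L_u},\ \frac{\mu}{\lambda L_x}\Big\},\qquad\rho=\frac{\ell}{\sigma}.\tag{5}$$

For problem (1) we take $L_x=0$ and $L_u=L$, so that $r=\sigma/L$.

We show that $r$ is the exact boundary between tractable and intractable problems, and we identify the best possible guarantees beyond it. Sec. 2 states the results, Sec. 3 relates them to earlier work, and the proofs are in Appendices B and C.

## 2. Convergence Analysis

**Complexity model.** An algorithm knows everything except the maps $\phi_t$. A *query* evaluates each $\phi_t$ and its Jacobian at one point. A task asks for controls that meet some requirement, and we accept any output within distance $\varepsilon$ of such controls at every time. Let $\delta_0=f(0)-\sum_t\min h_t$.

With all other constants fixed, a task is *tractable* if it takes a number of queries polynomial in $\delta_0$ and $1/\varepsilon$, whatever the dimensions and the horizon. It is *intractable* if both of the following hold for some fixed $\varepsilon,c>0$.

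- For every $n$, there is a distribution of instances of dimension $O(n)$ on which any randomized algorithm making $k$ queries succeeds with probability at most $(k+1)e^{-cn}$.
- The task is NP-hard for explicitly given instances whose maps and Jacobians can be evaluated to any precision in polynomial time.

**Global optimality below the critical radius.** We first explain the algorithm. We treat the states as variables, so that $z=(x_1,\dots,x_\tau,u_0,\dots,u_{\tau-1})$ ranges over the affine space

$$\mathcal Z=\{z:\ x_{t+1}-A_tx_t\in\operatorname{range}B_t\text{ for all }t\},\qquad|z|^2=\mu\sum_{t\ge1}\|x_t\|^2+\lambda\sum_{t\ge0}\|u_t\|^2.$$

A point of $\mathcal Z$ is a trajectory exactly when its defects $G_t(z)=\phi_t(x_t,u_t)-B_t^{+}(x_{t+1}-A_tx_t)$ vanish, where $B_t^+$ is the pseudo-inverse. For $s>0$, let

$$P_s(z)=C(z)+N_s(G(z)),\quad C(z)=\sum_th_t(x_t)+\frac\lambda2\sum_t\|u_t\|^2,\quad N_s(G)=\frac{\lambda s}{\sigma}\sum_t\|G_t\|.\tag{6}$$

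Two requirements constrain $s$. The curvature of $C$ must offset that of the dynamics for $P_s$ to be convex, and this holds when $s\le r$. The weight $\lambda s/\sigma$ must also exceed the Lagrange multipliers for the penalty to be exact. By surjectivity, the multiplier at time $t$ has norm at most $\lambda\|u_t\|/\sigma$. The choice $s=r$ therefore meets both requirements when the optimal controls have norms below $r$.

To minimize $P_s$, we linearize the defects in the convex model

$$m_{\bar z}(z)=C(z)+N_s\big(G(\bar z)+\nabla G(\bar z)^\top(z-\bar z)\big)-\tfrac12|z-\bar z|^2.$$

Starting from $z_0'=z_0\in\mathcal Z$, with $\alpha_k=2/(k+2)$, we iterate

$$\begin{aligned}\bar z_k&=(1-\alpha_k)z_k+\alpha_kz_k',\\ z_{k+1}'&=\operatorname*{arg\,min}_{z\in\mathcal Z}\big\{m_{\bar z_k}(z)+\alpha_k|z-z_k'|^2\big\},\\ z_{k+1}&=(1-\alpha_k)z_k+\alpha_kz_{k+1}'.\end{aligned}\tag{7}$$

Each iteration makes one query. Our main theorem shows that no algorithm has a larger range of validity.

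**Theorem 1** *Consider problem (2) under (3) and (4).*

*(i) Let $u^*$ be a stationary point of $f$ with $\max_t\|u_t^*\|\le\kappa r$ for some $\kappa<1$, and let $z^*$ be its trajectory. Then $u^*$ is the unique global minimizer. From any $z_0\in\mathcal Z$, the iterates (7) with $s=r$, restarted every $K=\lceil6/\sqrt{1-\kappa}\,\rceil$ iterations, satisfy*

$$|z_{jK}-z^*|\le2^{-j}|z_0-z^*|\qquad\text{for all }j\ge0.$$

*(ii) Let $\tau=1$, $L_x=0$, $\ell=\infty$ and $0<\kappa<1$. There is $c_\kappa>0$ such that, for any deterministic algorithm making $k$ queries, some instance with $\|u^*\|\le\kappa r$ forces an output $u$ with*

$$\|u-u^*\|\ge c_\kappa r\exp\big(-2k\sqrt{1-\kappa}/\kappa\big).$$

*(iii) For all values of the constants and every $\kappa>1$, finding $u$ with $f(u)\le\min f+\varepsilon$ is intractable. This holds even if $\tau\le3$, the costs are quadratic, and every global minimizer satisfies $\max_t\|u_t^*\|\le\kappa r$.*

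The rate in (i) involves neither the horizon, nor $\rho$, nor the smoothness of the costs. By (ii), its order is optimal as $\kappa\to1$. Part (ii) also rules out a dimension-free quadratic phase like that of [21]. Part (i) is not a consequence of a benign landscape, since $f$ can have spurious local minimizers even when $\kappa=0$ (Appendix A).

The hypothesis of (i) can be checked in advance.

**Corollary 2** *The hypothesis of Theorem 1(i) holds in each of the following cases, provided that the stated $\kappa$ is less than one.*

*(a) For problem (1), with $\kappa=\theta_g\sqrt{2\delta_0}$ and any $\lambda>0$.*

*(b) For problem (2) with $A_t=0$, $B_t=\mathrm I$ and $\|\nabla_x\phi_t\|\le\ell_x$, if the states $x_t^\circ=\arg\min h_t$ are generated from $x_0$ by controls $u_t^\circ$ of norm at most $U$, with*

$$\kappa=\frac Ur+\frac{\lambda(1+\ell_x)^2}{\mu\sigma^2}.$$

Case (a) is sharp. For any prescribed value $\theta_g\sqrt{2\delta_0}>1$, the proof of Theorem 1(iii) gives intractable instances of (1) for all small $\lambda>0$. Their functions $g$ and $h$ satisfy the assumptions of [21, Theorem 1]. Thus the quantity that measures the first phase of RGGN when $\lambda=0$ decides tractability when $\lambda$ is small and positive.

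**Best possible guarantees beyond the critical radius.** For large controls, the minimizer of $P_s$ may have nonzero defects. Surjectivity lets us remove a defect $G_t$ by moving $u_t$ a distance of at most $\|G_t\|/\sigma$, without changing any state. The penalty in (6) pays for this move if the control cost has slope at most $\lambda s$. This leads to the Huber function

$$H_s(a)=\max_{0\le\beta\le s}\big(\beta a-\tfrac12\beta^2\big)=\begin{cases}a^2/2&0\le a\le s,\\ sa-s^2/2&a\ge s.\end{cases}$$

Let $f_s$ be the objective (2) with $H_s(\|u_t\|)$ in place of $\|u_t\|^2/2$, so that $f_\infty=f$. The next result makes no assumption on the size of the optimal controls.

**Theorem 3** *Let $0<s\le s'\le\infty$. The task of finding $u$ with*

$$f_s(u)\le\min f_{s'}+\varepsilon$$

*is tractable if $s\le r$ and $s'\ge\rho s$. It is intractable in every other case.*

For a single map $g$, the same method gives exact approximation factors. With $r=\sigma/L$, define

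$$\Phi(R)=H_r^{-1}\big(H_{\rho r}(R)\big)=\begin{cases}R&R\le r,\\ (R^2+r^2)/(2r)&r\le R\le\rho r,\\ \rho R-(\rho^2-1)r/2&R\ge\rho r.\end{cases}$$

**Theorem 4** *Let $g$ satisfy (3) and (4) with $L_u=L$, and let $0<\varepsilon\le1$.*

*(i) (Minimum-norm solutions.) If $g$ has a zero of norm at most $R$, then a zero of norm at most $(1+\varepsilon)\Phi(R)$ can be found with $O(\varepsilon^{-1/2}+R^2/(r^2\varepsilon))$ queries. For $R\le R'<\Phi(R)$, finding a zero of norm at most $R'$ is intractable.*

*(ii) (Least squares with weight decay.) Let $f(w)=\frac12\|g(w)\|^2+\frac\lambda2\|w\|^2$, with $L\|g(0)\|\le\chi(\sigma^2+\lambda)$. Set $\tilde\rho^2=(\ell^2+\lambda)/(\sigma^2+\lambda)$ and*

$$\mathcal A=\begin{cases}1&\chi\le1,\\ \chi^2/(2\chi-1)&1\le\chi\le(\tilde\rho^2+1)/2,\\ \big(2\tilde\rho\chi/(2\chi+\tilde\rho^2-1)\big)^2&\chi\ge(\tilde\rho^2+1)/2.\end{cases}$$

*Finding $w$ with $f(w)\le(1+\varepsilon)\mathcal A\min f$ is tractable. For $1\le\mathcal A'<\mathcal A$, finding $w$ with $f(w)\le\mathcal A'\min f$ is intractable.*

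Finally, the unpenalized RGGN algorithm already comes within a universal constant of the optimal bound $\Phi$.

**Proposition 5** *Let $g$ be as in Theorem 4(i). From $w_0=0$, and until a zero is reached, consider the iterates*

$$w_{k+1}=\operatorname*{arg\,min}_w\big\{\|g(w_k)+\nabla g(w_k)^\top(w-w_k)\|^2+\nu_k\|w-w_k\|^2\big\}$$

*with $\nu_k\ge L\|g(w_k)\|$, as is the case in [21, Theorem 1]. Then, for all $k$,*

$$\|w_k\|\le\min\{2\rho R,\ 3R+R^2/r\}\le5\Phi(R).$$

Our upper bounds count queries and assume that the convex subproblems in (7) are solved exactly. The lower bounds require a growing dimension. Theorem 1 does not address the borderline value $\kappa=1$.

## 3. Comparisons to Previous Work

**Gauss-Newton methods under surjectivity.** The global guarantees of Nesterov [15], Polyak and Tremba [19], and Roulet et al. [21, 22] concern problems in which all exact solutions are equally good. Yudin and Gasnikov [25] recently proved lower bounds for methods of Gauss-Newton type, in terms of residuals and stationarity. A control cost requires choosing among the solutions, and this choice is the source of the exponential lower bounds above.

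The closest result on that choice is due to Oymak and Soltanolkotabi [17], who show, under local assumptions, that gradient descent stays within distance $4\rho R$ of its initialization. Theorem 4 replaces this bound by $\Phi(R)$, which remains finite when $\rho=\infty$, and shows that $\Phi$ cannot be improved. The parameter $\chi$ is akin to the lazy training criterion of Chizat, Oyallon and Bach [6].

**Convexity near a regular point.** The mechanism behind Theorem 1(i) is classical. It combines convexity of the Lagrangian, as in Mangasarian's sufficient conditions [11], with exact penalties [10] and quadratic convexification [1]. Polyak [18] proved that small balls around a regular point have convex images and derived duality results from this. Federer's reach [9] is the analogous radius for projections. To our knowledge, it was not known that this mechanism reaches the exact limit of efficient computation, or that its rounding gives the optimal approximation beyond that limit.

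**Prox-linear and trajectory optimization methods.** Iteration (7) applies the accelerated scheme described by Tseng [23] to the prox-linear model studied by Drusvyatskiy and Paquette [8]. Penalized defects appear as virtual controls in successive convexification [12]. The global convergence results for that method, and recent ones for differential dynamic programming [24], concern stationary points. As noted in [21], unsquared norms make the subproblems more expensive. For quadratic costs, ours are banded second-order cone programs.

**Lower bounds.** Hidden directions and resisting oracles go back to Nemirovski and Yudin [14], and the tridiagonal quadratic is that of [16]. Reductions from two-prover games to continuous optimization were developed by Bellare and Rogaway [4]; see also Brieden [5] for norm maximization. The quadratic form used in Lemma 8 is the collision value of Dinur and Steurer [7].

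## Appendix

The appendices contain the following.

1. Appendix A gives three examples.
2. Appendix B proves the results of Sec. 2, with the upper bounds in B.1 and B.2 and the lower bounds in B.3 and B.4.
3. Appendix C proves the three lemmas used in Appendix B.

## Appendix A. Problem Formulations

### A.1. Pendulum

The Euler discretization of $\ddot\vartheta=u-\gamma\sin\vartheta$ with step $\Delta$ has the form (2), with

$$x=(\vartheta;\dot\vartheta),\qquad A_t=\begin{pmatrix}1&\Delta\\0&1\end{pmatrix},\qquad B_t=(0;\Delta),\qquad\phi_t(x,u)=u-\gamma\sin\vartheta.$$

Here $\sigma=1$, $L_x=\gamma$, and $L_u$ can be taken arbitrarily small. Hence $r=\mu/(\lambda\gamma)$, whatever the step and the horizon.

### A.2. Spurious Local Minimizers

In (1), take $h(x)=x^2/2$, $\lambda=1$ and $g(a,v)=a+q(v)$, with $q(v)=16(1-\cos(v/4))$. The unique global minimizer is $0$, so $\kappa=0$. Minimizing over $a$ leaves the coercive function $v^2/2+q(v)^2/4$, whose derivative at $v=6\pi$ is $6\pi-32<0$. There is therefore another local minimizer with $v>6\pi$.

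### A.3. Quadratic Maps

The threshold $r$ is already sharp for quadratic maps. Fix $\kappa>1$ and $\beta,\gamma>0$ with $\beta^2+\gamma^2=1$ and $\beta\kappa>1$. Given a graph on $n$ vertices, let $S$ be the set of ordered pairs of equal or adjacent vertices, and set

$$g(a,v)=a+\tfrac12\big(\beta\|v\|^2;\ \gamma(v_iv_j)_{(i,j)\in S}\big)-(\kappa;0).$$

The quadratic part has norm at most $\|v\|^2/2$, so we can take $\sigma=L=r=1$. There is a zero of norm $\kappa$.

By the Motzkin–Straus theorem [13], the minimum of $\sum_{(i,j)\in S}v_i^2v_j^2$ on the unit sphere is $1/\alpha$, where $\alpha$ is the independence number. The least squared norm of a zero is thus

$$\min_{m\ge0}\Big\{m+\Big(\kappa-\frac{\beta m}2\Big)^2+\frac{\gamma^2m^2}{4\alpha}\Big\}=\kappa^2-\frac{(\beta\kappa-1)^2}{\beta^2+\gamma^2/\alpha}.$$

Computing this value to accuracy $c/n^2$, for a small constant $c$, determines $\alpha$ and is therefore NP-hard.

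## Appendix B. Convergence Analysis Proofs

### B.1. Global Convergence below the Critical Radius

Let $\omega=\lambda r/\sigma=\min\{\lambda/L_u,\mu/L_x\}$. The function $C$ is 1-strongly convex for $|\cdot|$. Summing (4) over $t$ gives, for $s\le r$ and $z,\bar z\in\mathcal Z$,

$$N_s\big(G(z)-G(\bar z)-\nabla G(\bar z)^\top(z-\bar z)\big)\le\tfrac12|z-\bar z|^2.\tag{8}$$

Lemma 6 therefore applies to $P_s$.

**Proof** [Theorem 1(i)] The point $z^*$ is stationary for $C$ on $\{z\in\mathcal Z:G(z)=0\}$. By (3), the differential of $G$ on $\mathcal Z$ is onto. Hence there are multipliers $p_t$ such that $z^*$ is stationary for $C+\sum_tp_t^\top G_t$ on $\mathcal Z$. Differentiating in $u_t$ gives $\lambda u_t^*=-\nabla_u\phi_t\,p_t$, so

$$\|p_t\|\le\lambda\|u_t^*\|/\sigma\le\kappa\omega.$$

Expand the Lagrangian at $z^*$. The linear terms cancel, and the strong convexity of $C$ together with (8) yields

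$$P_r(z)\ge C(z)+\sum_tp_t^\top G_t(z)\ge C(z^*)+\frac{1-\kappa}{2}|z-z^*|^2\qquad(z\in\mathcal Z).\tag{9}$$

Since $P_r(z^*)=C(z^*)$, the point $z^*$ is the unique minimizer of $P_r$. As $P_r=f$ on trajectories, $u^*$ is the unique minimizer of $f$. Finally, (9) and Lemma 6 give

$$|z_K-z^*|^2\le\frac{8\,|z_0-z^*|^2}{(1-\kappa)(K+1)^2}\le\frac14|z_0-z^*|^2,$$

and the same bound applies after each restart. ∎

**Proof** [Corollary 2] (a) Let $x^\circ=\arg\min h$. Strong convexity gives $\|g(0)-x^\circ\|\le\sqrt{2\delta_0/\mu}$. By Lemma 7, there is $w^\circ$ with $g(w^\circ)=x^\circ$ and $\|w^\circ\|\le\sqrt{2\delta_0/\mu}/\sigma=\kappa r$. A global minimizer $w^*$ exists by coercivity, and $f(w^*)\le f(w^\circ)$ forces $\|w^*\|\le\|w^\circ\|$.

(b) Let $z$ minimize $P_r$. It also minimizes the convex majorant $m_z+|\cdot-z|^2$, which touches $P_r$ at $z$. Hence there are subgradients $p_t$ of $\omega\|\cdot\|$ at $G_t(z)$ such that

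$$\nabla h_t(x_t)=p_{t-1}-\nabla_x\phi_t\,p_t,\qquad\lambda u_t=-\nabla_u\phi_t\,p_t,$$

where the term $\nabla_x\phi_t\,p_t$ is absent for $t=\tau$. It follows that $\|x_t-x_t^\circ\|\le(1+\ell_x)\omega/\mu$, and so

$$\|\phi_t(x_t,u_t^\circ)-x_{t+1}\|\le(1+\ell_x)^2\omega/\mu.$$

By Lemma 7, some control of norm at most $U+(1+\ell_x)^2\omega/(\mu\sigma)=\kappa r$ takes $x_t$ exactly to $x_{t+1}$. Substituting it for $u_t$ cannot decrease $P_r$, so $\|u_t\|\le\kappa r$. Then $\|p_t\|\le\kappa\omega<\omega$, which implies $G_t(z)=0$. Thus $z$ is a trajectory, and its controls minimize $f$. ∎

### B.2. Approximation beyond the Critical Radius

Since $H_s$ is $s$-Lipschitz and $H_s(a)\le a^2/2$, we have

$$H_s(a+b)\le a^2/2+sb\qquad(a,b\ge0).\tag{10}$$

**Proof** [Theorem 3, tractable case] We may assume $\varepsilon\le\delta_0$, since otherwise $u=0$ is a solution.

*Relaxation.* Take any controls $u$ and their trajectory. Keep the states, and shrink each $u_t$ of norm greater than $\rho s$ to norm $\rho s$. This creates a defect of norm at most $\ell(\|u_t\|-\rho s)$. The shrunken control and its defect contribute to $P_s$ at most

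$$\tfrac\lambda2(\rho s)^2+\lambda\rho s(\|u_t\|-\rho s)=\lambda H_{\rho s}(\|u_t\|).$$

Therefore $\min P_s\le\min f_{\rho s}\le\min f_{s'}$.

*Minimization.* Let $z_0$ be the trajectory of the zero controls, and let $z^*$ minimize $P_s$. Both points satisfy $C\le f(0)$, so both lie within $\sqrt{2\delta_0}$ of the unconstrained minimizer of $C$. Hence $|z_0-z^*|^2\le8\delta_0$. By Lemma 6, after $\lceil8\sqrt{\delta_0/\varepsilon}\,\rceil$ iterations we have a point $z$ with $P_s(z)\le\min P_s+\varepsilon/2$. In particular, $N_s(G(z))\le3\delta_0/2$.

*Rounding.* Keep the states of $z$ fixed. For all $t$ in parallel, apply Lemma 7 to $G_t$ as a function of $u_t$, with $\eta=\varepsilon/(3\delta_0)$. The limits $\hat u_t$ generate exactly the states of $z$, and

$$\|\hat u_t\|\le\|u_t\|+(1+\eta)\|G_t(z)\|/\sigma.$$

By (10),

$$f_s(\hat u)\le P_s(z)+\eta N_s(G(z))\le\min f_{s'}+\varepsilon.$$

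The number of damped steps at time $t$ is at most $2L_u\|G_t(z)\|/(\eta\sigma^2)\le9\delta_0^2/(\lambda s^2\varepsilon)$. The convergence to $\hat u_t$ is quadratic afterwards. ∎

**Proof** [Theorem 4, upper bounds] (i) Let $P(w)=\frac12\|w\|^2+\|g(w)\|/L$. The shrinking argument above gives $\min P\le H_{\rho r}(R)$. A minimizer $w^*$ satisfies $\|w^*\|^2\le2\min P$. So Lemma 6, started at $0$, gives $P(w)\le(1+\varepsilon/3)\min P$ after $\lceil\sqrt{24/\varepsilon}\,\rceil$ iterations.

Apply Lemma 7 from $w$ with $\eta=\varepsilon/3$. It takes at most $2P(w)/(\eta r^2)\le4R^2/(r^2\varepsilon)$ damped steps. By (10), the resulting zero $\hat w$ satisfies

$$H_r(\|\hat w\|)\le(1+\eta)P(w)\le(1+\varepsilon)H_{\rho r}(R).$$

Since $H_r^{-1}$ is concave and vanishes at $0$, we get $\|\hat w\|\le(1+\varepsilon)\Phi(R)$.

(ii) The map $\tilde g(w,w')=g(w)+\sqrt\lambda\,w'$ satisfies (3) and (4) with $\tilde\sigma^2=\sigma^2+\lambda$, $\tilde\ell^2=\ell^2+\lambda$ and the same $L$. Write $\tilde r$ and $\tilde\Phi$ for the associated radius and function. Each $w$ extends to a unique zero $(w,w')$ of $\tilde g$, and

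$$f(w)=\tfrac\lambda2\|(w,w')\|^2.$$

Let $R$ be the least norm of a zero of $\tilde g$. Part (i) finds a zero of norm at most $(1+\varepsilon)\tilde\Phi(R)$, without knowing $R$. Lemma 7, started at $0$, finds one of norm at most $(1+\varepsilon)\chi\tilde r$. We keep the smaller of the two.

The function $\tilde\Phi$ is convex and vanishes at $0$, so $\tilde\Phi(R)/R$ is nondecreasing. Hence

$$\min\{\tilde\Phi(R),\chi\tilde r\}\le\frac{\chi\tilde r}{\tilde\Phi^{-1}(\chi\tilde r)}\,R=\sqrt{\mathcal A}\,R.\tag{11}$$

Squaring and rescaling $\varepsilon$ proves the claim. ∎

**Proof** [Proposition 5] Write $E_k=\|g(w_k)\|$, $J=\nabla g(w_k)^\top$, $d=w_{k+1}-w_k$ and $\bar g=g(w_k)+Jd$. The optimality condition $J^\top\bar g+\nu_kd=0$ gives

$$D:=-g(w_k)^\top Jd=\|Jd\|^2+\nu_k\|d\|^2,\qquad E_k^2-\|\bar g\|^2=D+\nu_k\|d\|^2.$$

Thus $E_k-\|\bar g\|\ge(D+\nu_k\|d\|^2)/(2E_k)$. Since $\nu_k\ge LE_k$,

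$$E_{k+1}\le\|\bar g\|+\tfrac L2\|d\|^2\le E_k-D/(2E_k).$$

The step $d$ lies in the range of $J^\top$, so $D\ge(\sigma^2+\nu_k)\|d\|^2$. Moreover,

$$D=g(w_k)^\top JJ^\top(JJ^\top+\nu_k\mathrm I)^{-1}g(w_k)\ge\sigma^2E_k^2/(\sigma^2+\nu_k).$$

Multiplying these two bounds gives $D\ge\sigma E_k\|d\|$. Hence $\|d\|\le2(E_k-E_{k+1})/\sigma$, and

$$\|w_j-w_k\|\le2E_k/\sigma\qquad(j\ge k).\tag{12}$$

As $E_0\le\ell R$, all iterates have norm at most $2\rho R$.

Now let $w^*$ be a zero with $\|w^*\|\le R$, and set $E=LR^2/2$. Iterates within distance $R$ of $w^*$ have norm at most $2R$. If some iterate is farther away, let $w_{k+1}$ be the first one. The linearization at $w_k$ has norm at most $E$ at $w^*$. Strong convexity of the subproblem then gives

$$\|\bar g\|^2+\nu_k\|d\|^2\le E^2+\nu_k\big(\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2\big)\le E^2.$$

If $E_k\le E$, then (12) bounds the later iterates by $2R+R^2/r$. Otherwise $\nu_k\ge LE$, so $\|d\|\le R$ and

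$$E_{k+1}\le\|\bar g\|+\frac{E^2-\|\bar g\|^2}{2E}\le E.$$

In that case (12) bounds them by $3R+R^2/r$. The comparison with $5\Phi(R)$ follows in each of the three ranges that define $\Phi$. ∎

### B.3. Optimality of the Linear Rate

**Proof** [Theorem 1(ii)] Let $L=L_u$, and define $\beta\in(0,1)$ by $\beta+1/\beta=2/\kappa^2$. Since $\cosh a\ge1+a^2/2$, we have $\ln(1/\beta)\le2\sqrt{1-\kappa}/\kappa$. Define $\gamma>0$ by $\gamma^2\beta^2/(1-\beta^2)=(\kappa^2-\kappa^4)r^2$.

Let $n=k+1$. For a matrix $W\in\mathbb R^{2n\times n}$ with orthonormal columns, set

$$q(\xi)=\frac12\Big(\gamma\xi_1+\sum_{i=1}^{n-1}\xi_i\xi_{i+1}+\frac\beta2\xi_n^2\Big),\qquad g(a,v)=\sigma a+Lq(W^\top v).$$

The Hessian of $q$ has norm at most one, so (3) and (4) hold. The vector $\xi^*=(\gamma\beta^i)_{i=1}^n$ satisfies $\kappa^2\nabla q(\xi^*)=\xi^*$.

Put $u^*=(\kappa^2r,W\xi^*)$ and $h(x)=\frac\mu2(x-y)^2$, where $y=g(u^*)+\lambda\kappa^2/(\mu L)$ does not depend on $W$. Then $u^*$ is stationary and $\|u^*\|\le\kappa r$. By part (i), it is the global minimizer.

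Count the output as query number $n$. After the $j$th query, choose the $j$th column of $W$ orthogonal to the previous columns and to the $v$-components of the first $j$ queries. At the $j$th query, the coordinates of $W^\top v$ with index at least $j$ vanish. The answer therefore involves only the first $j$ columns, and the construction is consistent. The output is orthogonal to the last column, so its distance to $u^*$ is at least $\gamma\beta^{k+1}$. ∎

### B.4. Intractability beyond the Critical Radius

Each instance below contains a function $Q$ from Lemma 8, evaluated at a vector $v$ that depends linearly on the controls. A query to the instance costs one query to $Q$, and all constants are chosen independently of $n$.

It suffices to show that every solution of the task has $\|v\|\le T-1$ and has $Q(v)$ bounded below by a positive constant. Indeed, $Q$ is $b$-Lipschitz, so any output close enough to a solution yields a point with $\|v\|\le T$ and $Q(v)>0$. Finding such a point is intractable by Lemma 8.

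We use two instances with $A_t=0$, $B_t=\mathrm I$ and a parameter $y>0$.

- **Instance I.** Here $\tau=1$, $L=L_u$ and $u_0=(a,v)\in\mathbb R\times\mathbb R^n$, with
$$x_1=\sigma a+LQ(v),\qquad h_1(x)=\tfrac\mu2(x-y)^2.$$
It satisfies (3) and (4) when $\sigma^2+L^2b^2\le\ell^2$.
- **Instance II.** Here $\tau=3$, $L=L_x$, and the states and controls lie in $\mathbb R^n$, with
$$x_1=\sigma u_0,\qquad x_2=Mx_1+\sigma u_1,\qquad x_3=LQ(x_2)e_1+\sigma u_2.$$
The costs are $h_1=h_2=\frac\mu2\|\cdot\|^2$ and $h_3=\frac\mu2\|\cdot-ye_1\|^2$, where $e_1$ is the first basis vector. We write $v=x_2$ and $a=e_1^\top u_2$. This instance satisfies (3) and (4) for all $M$ and $b$.

Let $R\le s$ be positive and finite, and put $p=\lambda R/\sigma$. Apply $\frac\mu2\xi^2\ge p\xi-p^2/(2\mu)$ to $\xi=y-\sigma a-LQ(v)$, and use $H_s(|a|)\ge Ra-R^2/2$. In both instances, this gives

$$f_s(u)\ge V-pLQ(v),\qquad V:=py-\frac{p^2}{2\mu}-\frac{\lambda R^2}{2}.\tag{13}$$

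Consequently, $f_s(u)\le V-\varepsilon$ implies $Q(v)\ge\varepsilon/(pL)$. It also bounds $\|v\|$ independently of $Q$, through $\lambda H_s(\|v\|)\le V$ in Instance I and $\frac\mu2\|v\|^2\le V$ in Instance II. We always take $T$ at least one more than this bound.

**Proof** [Theorem 1(iii), and Theorem 3 for $s>r$] For Theorem 1(iii), take $s=\infty$. For Theorem 3, take any $\kappa>1$. Since $\min f_{s'}\le\min f$, it suffices to construct instances with $\min f\le V-2\varepsilon$.

Fix $R$ with $r<R<\min\{s,\kappa r\}$, and set $y=\sigma R+p/\mu$. Then

$$V=\frac{\lambda R^2}{2}+\frac{p^2}{2\mu}=p^2\Big(\frac{\sigma^2}{2\lambda}+\frac1{2\mu}\Big).$$

Let $e$ be the unit vector of Lemma 8, and let $0<t\le b$.

- If $r=\sigma/L_u$, use Instance I with the control $(R,te)$. Set $c=\lambda$. Then $pL=\lambda R/r>c$.
- Otherwise, use Instance II with $b=1$ and the controls $(te/(M\sigma),0,Re_1)$. Set $c=\mu+(\mu+\lambda/\sigma^2)/M^2$. Then $pL=\mu R/r>c$ for large $M$.

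In both cases $v=te$, and $t^2/2-\eta\le Q(te)\le t^2/2$ provided that $T\ge t$. The objective at these controls is

$$V-pLQ(te)+\frac{\mu L^2}{2}Q(te)^2+\frac c2t^2\ \le\ V-\frac{pL-c}{2}t^2+\frac{\mu L^2}{8}t^4+pL\eta.$$

Once $b$ and $M$ are fixed, we choose $t$ small and then $\eta$ small. This gives $\min f\le V-2\varepsilon$ for a constant $\varepsilon>0$.

It remains to fix $b$ and $M$ so that the optimal controls have norms at most $\kappa r$. At a global minimizer, let $\pi=-\nabla h_\tau(x_\tau)$. By stationarity, the control $a$ in Instance I, or $u_2$ in Instance II, equals $\sigma\pi/\lambda$. Hence

$$\|\pi\|^2\Big(\frac{\sigma^2}{2\lambda}+\frac1{2\mu}\Big)\le\min f\le V.$$

So $\|\pi\|\le p$, and that control has norm at most $R$.

In Instance I, stationarity in $v$ gives $\|v\|\le pLb/\lambda$. A small $b$ therefore ensures both $\|u_0\|\le\kappa r$ and $\sigma^2+L^2b^2\le\ell^2$.

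In Instance II, replacing $(u_0,u_1)$ by $(v/(M\sigma),0)$ leaves $x_2$ unchanged. By optimality,

$$\lambda\big(\|u_0\|^2+\|u_1\|^2\big)\le(c-\mu)\|v\|^2\le2(c-\mu)V/\mu,$$

which is at most $\lambda r^2$ for large $M$. ∎

In Instance I we have $\theta_g\sqrt{2\delta_0}=Ly/\sigma^2=(R/r)(1+\lambda/(\mu\sigma^2))$. Any $R>r$ is allowed for a suitable $\kappa$, which proves the sharpness claim made after Corollary 2.

**Proof** [Theorem 3 for $s\le r$ and $s'<\rho s$] If $\ell=\infty$, replace it by a finite value for which $s'<\rho s$ still holds. Use Instance I with $b=\sqrt{\ell^2-\sigma^2}/L$ and $\eta=1$. Taking $R=s$ in (13) gives $V=\lambda sy/\sigma-O(1)$ as $y\to\infty$.

Let $D=(y+L(b^2/2+1))/\ell$ and take $T\ge D$. The control $(D/\ell)(\sigma,Lb\,e)$ has norm $D$. Since $H_b(t)\ge bt-b^2/2$, it produces

$$x_1\ge\ell D-L(b^2/2+1)=y.$$

The zero control produces $x_1=0$, so by continuity some control of norm at most $D$ produces $x_1=y$. Hence

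$$\min f_{s'}\le\lambda s'D=\lambda s'y/\ell+O(1).$$

As $s'/\ell<s/\sigma$, a large constant $y$ gives $\min f_{s'}\le V-2$. We conclude by (13). ∎

**Proof** [Theorem 4, lower bounds] (i) The hypothesis $R<\Phi(R)$ implies $R>r$. If $\ell=\infty$, replace it by a finite value with $\rho r\ge R$, which leaves $\Phi(R)$ unchanged. Set $b=r\sqrt{\rho^2-1}$, $T=R'+1$ and

$$g(a,v)=\sigma a+LQ(v)-y,\qquad\sigma R'<y<\sigma\Phi(R).\tag{14}$$

Take $(a,t)=(r,\sqrt{R^2-r^2})$ if $R\le\rho r$, and $(a,t)=\frac{R}{\rho r}(r,b)$ otherwise. In both cases, direct substitution gives

$$a^2+t^2=R^2,\qquad\sigma a+LH_b(t)=\sigma\Phi(R).$$

For small $\eta$ we thus have $g(a,te)>0>g(0)$, so $g$ has a zero of norm at most $R$. On the other hand, every zero of norm at most $R'$ satisfies $LQ(v)\ge y-\sigma R'>0$.

(ii) Here $\chi>1$. By the equality in (11), we can choose $R$ slightly larger than $\tilde\Phi^{-1}(\chi\tilde r)$ so that $R':=\sqrt{\mathcal A'}R<\chi\tilde r$. Set $y=\chi\tilde\sigma\tilde r$, so that

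$$\tilde\sigma R'<y<\tilde\sigma\tilde\Phi(R).$$

If $\ell=\infty$, replace it by a large finite value as in (i). Take $g(a,v)=\sigma a+LQ(v)-y$ with

$$b=\sqrt{\ell^2-\sigma^2}/L=\tilde r\sqrt{\tilde\rho^2-1}.$$

Then $L|g(0)|=\chi(\sigma^2+\lambda)$. After a rotation of $(a,w')$, the augmented map $\tilde g$ is the instance (14) for the constants $\tilde\sigma$ and $\tilde\ell$, with one unused variable. So $\min f\le\lambda R^2/2$. Any $w$ with $f(w)\le\mathcal A'\min f$ therefore extends to a zero of $\tilde g$ of norm at most $R'$, and satisfies $LQ(v)\ge y-\tilde\sigma R'>0$. ∎

## Appendix C. Helper Lemmas

### C.1. Lemmas for the Upper Bounds

Lemma 6 is the standard acceleration argument [23], applied to the model $m_{\bar z}$.

**Lemma 6** *Let $\mathcal Z$ be an affine space with a Euclidean norm $|\cdot|$. Let $C$ be 1-strongly convex, and let $G$ be a differentiable map satisfying (8) for some norm $N$. Then $P=C+N\circ G$ is convex. For any minimizer $z^*$ and any $k\ge1$, the iterates (7) satisfy*

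$$P(z_k)-P(z^*)\le\frac{4|z_0-z^*|^2}{(k+1)^2}.$$

**Proof** Each $m_{\bar z}$ is convex, and (8) gives

$$m_{\bar z}\le P\le m_{\bar z}+|\cdot-\bar z|^2.$$

In particular, $P=\sup_{\bar z}m_{\bar z}$ is convex.

Write $m=m_{\bar z_k}$ and $\alpha=\alpha_k$, and note that $z_{k+1}-\bar z_k=\alpha(z_{k+1}'-z_k')$. Then

$$\begin{aligned}P(z_{k+1})&\le(1-\alpha)m(z_k)+\alpha\big[m(z_{k+1}')+\alpha|z_{k+1}'-z_k'|^2\big]\\&\le(1-\alpha)P(z_k)+\alpha\big[P(z^*)+\alpha|z^*-z_k'|^2-\alpha|z^*-z_{k+1}'|^2\big].\end{aligned}$$

The second line uses $m\le P$ and the $2\alpha$-strong convexity of the subproblem. Subtract $P(z^*)$ and divide by $\alpha_k^2$. Since $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$, the inequalities telescope to $P(z_k)-P(z^*)\le\alpha_{k-1}^2|z_0-z^*|^2$. ∎

Lemma 7 analyzes the damped Newton method of [19], with extra damping to keep its path short.

**Lemma 7** *Let $\psi$ satisfy (3) and (4) with constants $\sigma$ and $L$, and let $0<\eta\le1$. With $E_j=\|\psi(w_j)\|$, consider*

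$$w_{j+1}=w_j-\gamma_j\big(\nabla\psi(w_j)^\top\big)^+\psi(w_j),\qquad\gamma_j=\min\Big\{1,\frac{\eta\sigma^2}{LE_j}\Big\}.$$

*The iterates converge to a zero $\hat w$ of $\psi$, and $\|\hat w-w_j\|\le(1+\eta)E_j/\sigma$ for all $j$. At most $2LE_0/(\eta\sigma^2)$ steps have $\gamma_j<1$, and the convergence is quadratic afterwards. Moreover, $\psi$ has a zero within distance $E_0/\sigma$ of $w_0$.*

**Proof** We have $\|w_{j+1}-w_j\|\le\gamma_jE_j/\sigma$, and so

$$E_{j+1}\le(1-\gamma_j)E_j+\frac{L\gamma_j^2E_j^2}{2\sigma^2}\le E_j-\Big(1-\frac\eta2\Big)\gamma_jE_j.$$

The path from $w_j$ onward therefore has length at most $E_j/((1-\eta/2)\sigma)\le(1+\eta)E_j/\sigma$.

Each damped step decreases $E_j$ by at least $\eta\sigma^2/(2L)$. Once $\gamma_j=1$, the quantity $LE_j/(2\sigma^2)$ is at most $1/2$, and each of its later values is at most the square of the previous one. The last claim follows by letting $\eta\to0$ and using compactness. ∎

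### C.2. Lemma for the Lower Bounds

Lemma 8 provides a function that grows almost as fast as its smoothness allows, in a direction that cannot be found efficiently.

**Lemma 8** *Fix $b,T,\eta>0$. Consider functions $Q:\mathbb R^n\to[0,\infty)$ with $Q(0)=0$, $\|\nabla Q\|\le b$ and $\nabla Q$ 1-Lipschitz, for which some unit vector $e$ satisfies*

$$H_b(t)-\eta\le Q(te)\le H_b(t)\qquad(0\le t\le T).\tag{15}$$

*For this class, finding $v$ with $\|v\|\le T$ and $Q(v)>0$ is intractable.*

**Proof** The upper bound in (15) follows from the other properties, since they imply $\nabla Q(0)=0$ and $\|\nabla Q(v)\|\le\min\{\|v\|,b\}$.

*Query complexity.* Draw $e$ uniformly from the unit sphere. For $\zeta>0$, set

$$Q(v)=\frac{H_b\big(\big(e^\top v-\zeta\sqrt{1+\|v\|^2}\big)_+\big)}{(1+\zeta)^2+b\zeta}.$$

The derivative of $t\mapsto H_b(t_+)$ is bounded by $b$ and is 1-Lipschitz. The gradient of $v\mapsto e^\top v-\zeta\sqrt{1+\|v\|^2}$ is bounded by $1+\zeta$ and is $\zeta$-Lipschitz. So $Q$ has the required regularity, and (15) holds for a small $\zeta$ that does not depend on $n$.

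If $e^\top v\le\zeta\|v\|$, then $Q$ vanishes near $v$. For a fixed $v$, the opposite event has probability at most $\exp(-n\zeta^2/2)$ [3, Lemma 2.2].

Fix the randomness of the algorithm and run it against the zero function. Its $k$ queries and its output do not depend on $e$. With probability at least $1-(k+1)\exp(-n\zeta^2/2)$, the function $Q$ vanishes near all of these points. The run against $Q$ is then identical, and it fails.

*NP-hardness.* A Label Cover instance consists of a bipartite graph $(I,J,E)$, finite label sets $\Sigma_I$ and $\Sigma_J$, and a map $\pi_{ij}:\Sigma_I\to\Sigma_J$ for each edge. A labeling satisfies the edge $(i,j)$ if $\pi_{ij}$ maps the label of $i$ to that of $j$. For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges [2, 20].

Let $\Pi_{ij}$ be the matrix that sends the basis vector of a label to the basis vector of its image under $\pi_{ij}$. Let $d_j\ge1$ be the degree of $j$. For $\xi=(\xi_i)_{i\in I}$ with $\xi_i\in\mathbb R^{\Sigma_I}$, define

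$$\|\xi\|_\bullet=\max_i\|\xi_i\|_1,\qquad(\mathsf A\xi)_j=\sqrt{\frac{d_j}{|E|}}\ \nu_j(\xi),\qquad\nu_j(\xi)=\frac1{d_j}\sum_{i:(i,j)\in E}\Pi_{ij}\xi_i.$$

In the satisfiable case, let $\xi^*$ encode a satisfying labeling of $I$ by basis vectors. Then every $\nu_j(\xi^*)$ is a basis vector, so $\|\xi^*\|_\bullet=\|\mathsf A\xi^*\|=1$.

In the other case, we claim that $\|\mathsf A\xi\|\le\sqrt\delta\,\|\xi\|_\bullet$ for all $\xi$. By convexity, the maximum over $\|\xi\|_\bullet\le1$ is attained when each $\xi_i$ is a signed basis vector. The signs can be taken positive because $\mathsf A$ has nonnegative entries. Each $\nu_j$ is then a probability vector, and

$$\|\mathsf A\xi\|^2\le\sum_j\frac{d_j}{|E|}\|\nu_j\|_\infty\le\delta.$$

The last inequality holds because the sum is the fraction of edges satisfied when each $j$ receives its most frequent label.

With $\zeta=\eta/b$, define

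$$Q(v)=\max\Big\{v^\top\mathsf A\xi-\tfrac12\|\mathsf A\xi\|^2-\zeta\|\xi\|_\bullet\ :\ \|\mathsf A\xi\|\le b\Big\}.$$

This is the conjugate of a closed, 1-strongly convex function whose domain lies in the ball of radius $b$. Hence $\nabla Q$ is 1-Lipschitz and bounded by $b$. Clearly $Q\ge0$ and $Q(0)=0$. The value $Q(v)$ and the gradient, which is the optimal $\mathsf A\xi$, can be computed to any precision in polynomial time by convex programming.

In the satisfiable case, take $e=\mathsf A\xi^*$ and restrict the maximum to $\xi=\beta\xi^*$ with $0\le\beta\le b$. This gives $Q(te)\ge H_b(t)-\zeta b$, which is (15).

If $Q(v)>0$, then

$$S(v):=\sum_i\|(\mathsf A^\top v)_i\|_\infty=\max_{\|\xi\|_\bullet\le1}v^\top\mathsf A\xi>\zeta.$$

Choose $\delta$ with $T\sqrt\delta\le\zeta/2$. In the unsatisfiable case, $S(v)\le\zeta/2$ for all $\|v\|\le T$. Given a polynomial-time algorithm for the task, we can therefore run it on $Q$ for its allotted time and evaluate $\|v\|$ and $S(v)$ at its output. This distinguishes the two cases of Label Cover. ∎
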